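\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{An Approximation Scheme for Min-Max UAV Deployment on a Line with Bounded Speed Ratio and No Order Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet of $n$ unmanned aerial vehicles (UAVs) with different initial locations, speeds, altitudes and coverage radii is to cover a line interval as early as possible. This min-max problem is NP-hard. Zhang and Duan gave an approximation scheme for it under the added constraint that the UAVs keep their initial order. That constraint can cost a factor arbitrarily close to $2\tau$, where $\tau$ is the ratio of the largest speed to the smallest. This paper removes it. For every $\epsilon>0$ we compute a deployment within a factor $1+\epsilon$ of the unconstrained optimum in time $2^{O(K\log K)}\,n\log^2(n\tau)$, where $K=\lceil\tau/\epsilon\rceil+1$. The time is near-linear for bounded $\tau$ and fixed $\epsilon$. Locations, altitudes and radii are arbitrary, and distances may be Euclidean or Manhattan. For equal speeds we obtain an efficient approximation scheme for min-max coverage of a line barrier by sensors of arbitrary radii that start in the plane, where the best earlier factor known to us is $2$. The dependence on $\tau$ is unavoidable, since a factor $\tau^{1-\eta}$ is NP-hard to achieve for every fixed $0<\eta<1$. Under the Exponential Time Hypothesis, our exponent for equal speeds is optimal up to logarithmic factors for Manhattan distance. For Euclidean distance a quadratic gap in the exponent remains.
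\end{abstract}

\section{Introduction}\label{sec:intro}

UAVs that carry base stations can restore wireless service along a road or a river when the ground network fails. Service is complete only when the last dispatched UAV is in position, so the natural objective is the largest travel time. Zhang and Duan \cite{ZD} formulated this min-max problem for a heterogeneous fleet and proved it NP-hard. Their main algorithmic result \cite[Theorem 2]{ZD} is a $(1+\epsilon)$-approximation, with stated running time $O(n^2\log\frac1\epsilon)$, for a restricted problem in which the dispatched UAVs keep their initial left-to-right order.

The restriction takes away the combinatorial core of the problem, which is the choice of the order. It can also be expensive. A fast UAV could fly past a slow one to a distant gap, whereas order preservation forces the slow UAV to make the trip. The guarantee of \cite{ZD} therefore does not carry over to the original problem. We give a $(1+\epsilon)$ guarantee for the original problem, at a computational price governed by the speed ratio $\tau=v_{\max}/v_{\min}$. This is a small number for a fleet of one class: the speeds quoted in \cite{ZD} for micro UAVs give $\tau\le2.5$.

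\emph{The paper makes the following contributions.}
\begin{itemize}
\item \emph{Approximation without order preservation (Section~\ref{sec:max}):}
\begin{itemize}
\item Theorem~\ref{thm:main} gives a deterministic $(1+\epsilon)$-approximation in time $2^{O(K\log K)}n\log^2(n\tau)$, with $K=\lceil\tau/\epsilon\rceil+1$. For bounded $\tau$ this is an efficient polynomial time approximation scheme (EPTAS).
\item In contrast, the best order-preserving deployment can be almost $2\tau$ times slower than the optimum (Proposition~\ref{prop:order}).
\end{itemize}
\item \emph{Limits on further improvement (Theorem~\ref{thm:hard} in Section~\ref{sec:max}):}
\begin{itemize}
\item For unbounded $\tau$ and fixed $0<\eta<1$, the factor $\tau^{1-\eta}$ is NP-hard to achieve.
\item For equal speeds, the Exponential Time Hypothesis (ETH) rules out the factor $1+1/K$ in time $2^{o(K/\log K)}$ for Manhattan distance and $2^{o(\sqrt K/\log K)}$ for Euclidean distance, up to polynomial factors.
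\end{itemize}
\item \emph{Initial locations in the plane (Section~\ref{sec:2D}):} We obtain an EPTAS for moving sensors of arbitrary radii from the plane onto a line so as to cover a segment with the least maximum movement.
\end{itemize}

\section{Related Work}

Several special cases of the min-max problem are solvable exactly. Chen et al.\ \cite{CGLW} treat equal speeds and zero altitudes, Wang and Zhang \cite{WZ} treat equal radii and zero altitudes, and Li and Shen \cite{LS} treat equal radii and equal speeds. Bar-Noy et al.\ \cite{BRT} study a related lifetime objective, with algorithms for a prescribed order and hardness of approximation without one.

With equal speeds but arbitrary radii and altitudes, the problem is barrier coverage by sensors that start in the plane. Dobrev et al.\ \cite{Dob} proved it strongly NP-hard. The closest algorithmic work is by Guo and Shen \cite{GS}, who obtain the factor $2$ and, separately, an additive error equal to the largest radius. Ignoring the speeds turns their factor into $2\tau$ for UAVs. We know of no earlier approximation scheme for the unconstrained problem, even for $\tau=1$.

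Our algorithm borrows three ideas from scheduling. Hall and Shmoys \cite{HS} fix the positions of large jobs and apply Jackson's earliest-due-date rule, a rule that also underlies the greedy algorithm of \cite{GS}. Mastrolilli \cite{Mas} merges small jobs that have the same rounded parameters. Van Bevern et al.\ \cite{BNS} use left-to-right dynamic programming for integer instances of small slack. The schemes of \cite{HS,Mas} allow an error proportional to the whole time horizon. Our error must be proportional to the travel distance, which can be arbitrarily small compared with the target and the radii. Moreover, we cannot afford to round the radii, because the fleet may have no coverage to spare. We use pruning rules that leave few UAVs to choose from at each location, and we keep all lengths exact.

Our lower bounds use the familiar layout of bins and separators \cite{Dob,ZD}, with a gap amplified as in \cite{GGMR}. The ETH bound combines an orientation gadget from graph balancing \cite{EKS}, nested pairs of jobs in the spirit of Elffers and de Weerdt \cite{EW}, and the idea of subdividing edges logarithmically often to embed a graph in a bounded number of pages \cite{EM}.

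\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{ZD}. The target is $[0,\beta]$ with $\beta>0$, and there are $n\ge2$ UAVs. UAV $\mu_i$ has initial location $x_i\in\mathbb R$, coverage radius $r_i>0$, altitude $h_i\ge0$ and speed $v_i>0$. We assume $2\sum_i r_i\ge\beta$. If $\mu_i$ is sent to $y_i\in\mathbb R$, it covers $[y_i-r_i,y_i+r_i]$ after time
\begin{equation}\label{eq:time}
T_i(y_i)=\frac{\|(y_i-x_i,\,h_i)\|}{v_i}.
\end{equation}
The norm is Euclidean, as in the main model of \cite{ZD}, or Manhattan, a variant also proposed there. Both satisfy
\begin{equation}\label{eq:norm}
\max\{|u|,h\}\le\|(u,h)\|\le|u|+h,\qquad \|(u',h)\|\le\|(u,h)\|+|u'-u|.
\end{equation}
A \emph{deployment} consists of a set $D$ of dispatched UAVs and positions at which they cover the target. Its \emph{delay} is the largest travel time. The problem is to find
\begin{align}\label{eq:problem}
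T^*=&\ \min_{D,\,(y_i)_{i\in D}}\ \max_{i\in D}\ T_i(y_i),\\
&\ \text{s.t. }\ [0,\beta]\subseteq\bigcup_{i\in D}[y_i-r_i,y_i+r_i].\notag
\end{align}
No order is imposed. Unused UAVs stay on the ground, as in the algorithms of \cite{ZD}. If all UAVs must take off, the unused ones can climb vertically. The optimum is then $\max\{T^*,\max_i h_i/v_i\}$, and our approximation guarantee still holds.

Running times count arithmetic operations, comparisons, roundings and square roots. On a rational instance of encoding length $|I|$, square roots are needed only in quantities that are immediately rounded to integers, and all stored numbers have length polynomial in $|I|$ and $K$. The bit complexity of our scheme is thus $2^{O(K\log K)}|I|^{O(1)}$.

\section{Optimization of the Unconstrained Min-Max Problem}\label{sec:max}

We begin with the limits that any algorithm for problem (\ref{eq:problem}) has to respect.

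\begin{theorem}\label{thm:hard}
(a) Fix $0<\eta<1$. Unless $\mathrm P=\mathrm{NP}$, problem (\ref{eq:problem}) has no polynomial-time $\tau^{1-\eta}$-approximation, even with zero altitudes and two distinct speeds.

(b) Assume ETH and let all speeds be equal. No algorithm, given an instance and an integer $K$, computes a $(1+1/K)$-approximation in time $2^{o(K/\log K)}|I|^{O(1)}$ for Manhattan distance, or in time $2^{o(\sqrt K/\log K)}|I|^{O(1)}$ for Euclidean distance.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{ap:hard}.
\end{proof}

\subsection{The cost of preserving the order}

\begin{proposition}\label{prop:order}
For all $\tau\ge1$ and $\eta>0$ there is an instance with two UAVs and speed ratio $\tau$ in which every order-preserving deployment has delay at least $\frac{2\tau}{1+2\eta}T^*$.
\end{proposition}
\begin{proof}
Take $\beta=2+2\eta$, zero altitudes, $(x_1,r_1,v_1)=(0,1,\tau)$ and $(x_2,r_2,v_2)=(\eta,\eta,1)$. The two intervals must tile the target. Keeping the order forces $y_2=2+\eta$, with delay $2$. Reversing it gives $y_2=\eta$ and $y_1=1+2\eta$, with delay $(1+2\eta)/\tau$.
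\end{proof}

\subsection{Approximate feasibility checking}

As in \cite{ZD}, we first test a given deadline $T>0$ and then search over deadlines. Our test may overshoot $T$ slightly. Its accuracy is set by an integer $N\ge2$.

Discard the UAVs with $v_iT<h_i$. Any other UAV can move a horizontal distance $d_i=\sqrt{(v_iT)^2-h_i^2}$ by time $T$, or $d_i=v_iT-h_i$ for Manhattan distance. We regard it as an \emph{item} of length $p_i=2r_i$ with \emph{window} $[x_i-r_i-d_i,\,x_i+r_i+d_i]$.

A \emph{piece} of an item is a closed subinterval of its window of length at most $p_i$. It can always be extended within the window to length exactly $p_i$. A \emph{cover} chooses at most one piece per item so that the pieces together contain $[0,\beta]$. Thus a cover exists exactly when $T\ge T^*$. By trimming from left to right, we can turn any cover into one whose pieces have positive lengths, disjoint interiors and union exactly $[0,\beta]$.

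In this subsection we measure all lengths, including $\beta$, in the unit
\[
\delta=v_{\max}T/N,
\]
so that $d_i\le N$. Round each window outwards to a window $[a_i,b_i]$ with integer endpoints. Put $\hat b_i=b_i+2$ and $S=2N+4$. Then
\begin{equation}\label{eq:slack}
\hat b_i-a_i-p_i\le S.
\end{equation}
We will find a cover for the \emph{enlarged windows} $[a_i,\hat b_i]$ whenever one exists for the windows $[a_i,b_i]$.

\subsubsection{Pruning and bundling}

Call an item \emph{long} if $p_i\ge S$ and \emph{small} if $p_i<1$. Apply the following rules in turn, breaking ties arbitrarily.
\begin{itemize}
\item[R1.] For each $a$, if more than two long items have $a_i=a$, keep only the two with largest $b_i$.
\item[R2.] For each $b$, if more than two remaining long items have $b_i=b$, keep only the two with smallest $a_i$.
\item[R3.] For each window $[a,b]$, list the items that have this window and are not long. Keep the shortest prefix of total length at least $b-a$, or the whole list if there is no such prefix.
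\end{itemize}
Next, for each window, group its remaining small items into \emph{bundles}, closing a bundle as soon as its total length reaches $1$. Every bundle has length less than $2$, and at most one per window has length less than $1$. The remaining items of length at least $1$ are called \emph{singles}.

An \emph{object} is a single or a bundle. We write $p_j,a_j,b_j,\hat b_j$ for objects as well. They satisfy (\ref{eq:slack}), because a bundle is at least as long as each of its members. A piece of a bundle can be cut into pieces of its members.

\begin{lemma}\label{lem:prune}
Rules R1--R3 preserve the existence of a cover for the windows $[a_i,b_i]$. After bundling, each integer equals $a_j$ for $O(S^2)$ objects and equals $\hat b_j$ for $O(S^2)$ objects.
\end{lemma}
\begin{proof}
Suppose that the items kept from a group can by themselves cover the union of all windows of the group. Then they can take over from the whole group in any cover. In R1, the kept item with largest $b_i$ covers $[b_i-p_i,b_i]$, which starts no later than $a+S$ by (\ref{eq:slack}). The other kept item covers $[a,a+S]$. Rule R2 is symmetric. If R3 deletes anything, the kept items cover $[a,b]$ when laid end to end.

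For the count, at most two long items share a left endpoint, and at most two share a right endpoint. Every other item has a window of length less than $2S$, and at most $2S$ such windows have a given left or right endpoint. For each of them R3 keeps total length less than $3S$, which yields at most $3S+1$ objects.
\end{proof}

\subsubsection{A structured cover}

Number the objects in lexicographic order of $(b_j,a_j)$. If $j$ is a single, let $\mathrm{Bl}(j)=\{j\}$. If $j$ is a bundle, let $\mathrm{Bl}(j)$ be the set of bundles $k\le j$ with $b_k=b_j$. These are the objects that are \emph{blocked} once $j$ has been used.

For $f<\beta$, a \emph{chain from $f$} is a sequence of objects $j_1,\dots,j_m$ together with points $f=t_0<t_1<\dots<t_m=\beta$ such that, for every $k$,
\[
[t_{k-1},t_k]\subseteq[a_{j_k},\hat b_{j_k}],\qquad t_k-t_{k-1}\le p_{j_k},\qquad j_l\notin\mathrm{Bl}(j_k)\ \text{ for all } l>k.
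\]
So a chain uses no object twice, and it uses bundles with a common right endpoint in increasing order.

\begin{lemma}\label{lem:chain}
If the items have a cover for the windows $[a_i,b_i]$, then there is a chain from $0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:prune}, there is a trimmed cover that uses only kept items. We turn objects into jobs for one machine. Job $j$ has a release time $\rho_j$, a due date $\lambda_j$ and an amount of work $q_j$.

A single with piece $[s,e]$ gets $\rho_j=s$, $\lambda_j=e$ and $q_j=e-s$. For each window $[a,b]$, take the total length of the pieces of its small items and divide it among its bundles as amounts $q_j\in[0,p_j]$. These bundles get $\rho_j=\max\{a,0\}$ and $\lambda_j=b$. Objects with no work are dropped. The total work is $\beta$, and the following two facts hold.
\begin{itemize}
\item[(i)] For $0\le t<\beta$, the jobs with $\rho_j\le t$ have total work greater than $t$. Indeed, their work accounts for all pieces that start at or before $t$.
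\item[(ii)] For $s\le e$, the jobs with $[\rho_j,\lambda_j]\subseteq[s,e]$ have total work at most $e-s$. Indeed, their work is the total length of some pieces inside $[s,e]$.
\end{itemize}

Apply Jackson's rule from time $0$: whenever the machine is free, run to completion the released, unprocessed job with earliest due date, breaking ties by smallest index. By (i), the machine is busy throughout $[0,\beta]$. If two jobs $k<j$ are bundles with $b_k=b_j$, then $\rho_k\le\rho_j$ and $\lambda_k=\lambda_j$, so $k$ runs before $j$. Each job $j$ starts no earlier than $\rho_j\ge a_j$ and runs for time $q_j\le p_j$. The schedule is therefore a chain, provided that each job $j$ finishes at a time $C_j\le\lambda_j+2$, which is at most $\hat b_j$.

If no job before $j$ has a due date larger than $\lambda_j$, then (ii) for $[0,\lambda_j]$ gives $C_j\le\lambda_j$. Otherwise let $k$ be the last such job before $j$, and let $s$ be its starting time. The jobs after $k$, up to and including $j$, have due dates at most $\lambda_j<\lambda_k$. They are all released after $s$, since the rule chose $k$ at time $s$. By (ii),
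\[
C_j\le s+q_k+(\lambda_j-s)=\lambda_j+q_k.
\]
Moreover $[\rho_j,\lambda_j]\subseteq[\rho_k,\lambda_k]$. If $k$ were a single, then $q_k=\lambda_k-\rho_k$, and the jobs $j$ and $k$ together would violate (ii). Hence $k$ is a bundle and $q_k<2$.
\end{proof}

\subsubsection{Dynamic programming}

A \emph{state} is a pair $(f,Z)$, where $[0,f]$ is the part covered so far and $Z$ is a set of blocked objects. The initial state is $(0,\emptyset)$. Object $j$ is \emph{usable} in $(f,Z)$ if $j\notin Z$ and $a_j\le f<\hat b_j$. The \emph{move} by $j$ gives it the piece $[f,f']$ and leads to the state
\begin{equation}\label{eq:move}
f'=\min\{f+p_j,\hat b_j\},\qquad Z'=\{k\in Z\cup\mathrm{Bl}(j):\hat b_k>f'\}.
\end{equation}
The \emph{key} of $(f,Z)$ is $(\lfloor f\rfloor,Z)$. For each key, Algorithm~\ref{alg:check} stores the exact value of the largest $f$ found. Rounding errors therefore do not accumulate along the target.

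\begin{algorithm}[t]
\caption{Approximate feasibility checking}\label{alg:check}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the UAVs, a deadline $T>0$, an integer $N\ge2$
\STATE \textbf{Output:} a deployment, or \emph{fail}
\STATE Form the items, round the windows, apply R1--R3, and form the bundles
\STATE Store the state $(0,\emptyset)$
\WHILE{some stored key is unprocessed}
\STATE Take such a key $(c,Z)$ with $(c,|Z|)$ lexicographically smallest, mark it processed, and let $(f,Z)$ be its state
\IF{$f\ge\beta$}
\RETURN the deployment given by the moves leading to $(f,Z)$
\ENDIF
\IF{some object $j$ has $a_j\le c-S$ and $\hat b_j>c+S$}
\STATE $J\gets\{j\}$ \COMMENT{a jump}
\ELSE
\STATE $J\gets$ the set of usable objects
\ENDIF
\STATE For each $j\in J$, compute $(f',Z')$ by (\ref{eq:move}). Store it, with $j$ and a pointer to $(f,Z)$, if its key is new or $f'$ exceeds the value stored for that key
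\ENDWHILE
\RETURN \emph{fail}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:keys}
If $(f,Z)$ is reachable from $(0,\emptyset)$ and $c=\lfloor f\rfloor$, then $c<\hat b_k\le c+S$ for all $k\in Z$. The reachable states have $2^{O(S\log S)}n$ distinct keys. Every move from a reachable state strictly increases $(c,|Z|)$ in lexicographic order.
\end{lemma}
\begin{proof}
By (\ref{eq:slack}), a move by $j$ ends in $[\hat b_j-S,\hat b_j]$. All objects of $\mathrm{Bl}(j)$ have the same right endpoint as $j$, and $f$ never decreases. Hence $f<\hat b_k\le f+S$ for $k\in Z$. Since $\hat b_k$ is an integer, the first claim follows. We also see that $c$ takes at most $n(S+1)+1$ values.

Fix $c$. By Lemma~\ref{lem:prune}, only $O(S^3)$ objects can belong to $Z$. A single $k\in Z$ has been used, and its piece ended before $\hat b_k$. That piece therefore has the full length $p_k\ge1$, and it ends in $[\hat b_k-S,f]\subseteq(f-S,f]$. The pieces have disjoint interiors, so $Z$ contains at most $S$ singles. For each of the $S$ possible right endpoints, the bundles in $Z$ form an initial segment of a list of $O(S^2)$ bundles. There are thus at most $(O(S^3))^S(O(S^2))^S=2^{O(S\log S)}$ possible sets $Z$.

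Finally, if a move by $j$ leaves $c$ unchanged, then $f'<c+1$. So no object leaves $Z$, and $j$ enters it.
\end{proof}

\begin{proposition}\label{prop:check}
Algorithm~\ref{alg:check} runs in time $2^{O(N\log N)}n\log n$. If $T\ge T^*$, it returns a deployment. Any deployment it returns has delay at most $(1+3\tau/N)T$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:keys}, moves lead only to unprocessed keys. A processed entry is thus never overwritten, and the pointers describe valid sequences of moves.

\emph{Delay.} A used object $j$ stays in $Z$ until $f\ge\hat b_j$, so it is never used again. A sequence of moves reaching $f\ge\beta$ therefore gives a cover for the enlarged windows. Cut the pieces of bundles into pieces of their members. Extend each piece to full length within its enlarged window, and send the UAV to the midpoint. An enlarged window exceeds the original one by at most three units on each side. In the original scale, this means $|y_i-x_i|\le d_i+3\delta$. By (\ref{eq:norm}),
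\[
T_i(y_i)\le T+3\delta/v_i\le(1+3\tau/N)T.
\]

\emph{Success.} Call $(f,Z)$ \emph{good} if $f\ge\beta$ or there is a chain from $f$ that uses no object of $Z$. Cutting a chain at $f'$ shows that
\begin{equation}\label{eq:mono}
(f,Z)\text{ good},\quad f'\ge f,\quad Z'\subseteq Z\quad\Longrightarrow\quad(f',Z')\text{ good}.
\end{equation}
If $T\ge T^*$, the initial state is good by Lemma~\ref{lem:chain}. We claim that processing a good state with $f<\beta$ generates a good state.

Suppose first that the algorithm jumps with $j$. Then $j\notin Z$ by Lemma~\ref{lem:keys}, so $j$ is usable. Also $f+p_j\ge a_j+S+p_j\ge\hat b_j$. The new state is $(\hat b_j,\emptyset)$, which is good by (\ref{eq:mono}).

Otherwise, take a chain from $f$ that avoids $Z$. Its first object $j_1$ is usable, and the move by $j_1$ gives $f'\ge t_1$. The rest of the chain shows that $(t_1,Z\cup\mathrm{Bl}(j_1))$ is good, so $(f',Z')$ is good by (\ref{eq:mono}). This proves the claim.

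By (\ref{eq:mono}), keeping only the largest $f$ for a key preserves goodness. Hence some unprocessed key holds a good state at the start of every iteration. There are finitely many keys, so the algorithm returns a deployment.

\emph{Time.} The objects are formed by sorting, in time $O(n\log n)$. Sort them by $a_j$ and store the prefix maxima of $\hat b_j$. One binary search then finds a jump if there is one. If there is none, every usable object has $c-S<a_j\le c$ or $c<\hat b_j\le c+S$. There are $O(S^3)$ such objects, and they can be read from lists sorted by $a_j$ and by $\hat b_j$. With the keys held in a balanced search tree, each key costs $S^{O(1)}\log n$ time. Lemma~\ref{lem:keys} and $S=2N+4$ give the bound.
\end{proof}

\subsection{Binary search over candidate deadlines}

We return to the original unit of length. The search in \cite{ZD} starts from the lower bound $\min_i h_i/v_i$, which may be zero or far below $T^*$. We use a short list of possible scales instead. Sort the $2n+2$ points $0$, $\beta$ and $x_i\pm r_i$. Let $G$ consist of the positive differences between consecutive points, together with the positive altitudes. Then $|G|\le3n+1$.

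\begin{lemma}\label{lem:scale}
If $T^*>0$, then some $g\in G$ satisfies $\dfrac{g}{2v_{\max}}\le T^*\le\dfrac{4n^2g}{v_{\min}}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{ap:scale}.
\end{proof}

Consequently, if $T^*>0$, the set
\begin{equation}\label{eq:list}
\Lambda=\Big\{\frac{g}{2v_{\max}}\Big(1+\frac1N\Big)^k:\ g\in G,\ k=0,1,\dots,\big\lceil\log_{1+1/N}(8n^2\tau)\big\rceil\Big\}
\end{equation}
contains a value in $[T^*,(1+1/N)T^*]$. Algorithm~\ref{alg:main} searches this set.

\begin{algorithm}[t]
\caption{Approximation scheme for problem (\ref{eq:problem})}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the UAVs and $\epsilon>0$
\STATE \textbf{Output:} a deployment
\STATE If the UAVs with $h_i=0$ cover $[0,\beta]$ without moving, return this deployment
\STATE $N\gets7(\lceil\tau/\epsilon\rceil+1)$; sort the set (\ref{eq:list}) as $\Lambda_1<\dots<\Lambda_{|\Lambda|}$
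\STATE $low\gets0$, $high\gets|\Lambda|$
\WHILE{$high-low>1$}
\STATE $mid\gets\lfloor(low+high)/2\rfloor$
\STATE If Algorithm~\ref{alg:check} fails on $\Lambda_{mid}$, set $low\gets mid$; otherwise set $high\gets mid$
\ENDWHILE
\RETURN the output of Algorithm~\ref{alg:check} on $\Lambda_{high}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\tau=v_{\max}/v_{\min}$ and $K=\lceil\tau/\epsilon\rceil+1$. For arbitrary initial locations, radii and altitudes, and for Euclidean or Manhattan distance, Algorithm~\ref{alg:main} returns a deployment of delay at most $(1+\epsilon)T^*$ in time
\[
2^{O(K\log K)}\,n\log^2(n\tau).
\]
\end{theorem}
\begin{proof}
The case $T^*=0$ is detected at the start by sorting, so assume $T^*>0$. Put $\Lambda_0=0$. By Proposition~\ref{prop:check}, the search maintains two invariants: $\Lambda_{low}<T^*$, and the test succeeds on $\Lambda_{high}$. This does not require the test to be monotone in $T$.

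At the end $high=low+1$, so $\Lambda_{high}$ is no larger than the first member of $\Lambda$ that is at least $T^*$. Hence $\Lambda_{high}\le(1+1/N)T^*$. Since $\tau\ge1$ and $N=7K$, the delay is at most
\[
\Big(1+\frac{3\tau}N\Big)\Big(1+\frac1N\Big)T^*\le\Big(1+\frac{7\tau}N\Big)T^*\le(1+\epsilon)T^*.
\]
We have $|\Lambda|=O(nN\log(n\tau))$. Sorting $\Lambda$ and running $O(\log|\Lambda|)$ tests takes the stated time.
\end{proof}

The theorem also allows large $\epsilon$. Choosing $K=\Theta(\log n/\log\log n)$ gives the following bound, which complements Theorem~\ref{thm:hard}(a).

\begin{corollary}
For arbitrary speeds, problem (\ref{eq:problem}) can be approximated in polynomial time within a factor $1+O(\tau\log\log n/\log n)$.
\end{corollary}

\section{2D Extension}\label{sec:2D}

Suppose that $\mu_i$ starts on the ground at distance $z_i$ from the target line and flies straight to a point above that line. Its travel time is the Euclidean case of (\ref{eq:time}), with $h_i$ replaced by $\sqrt{h_i^2+z_i^2}$. So Theorem~\ref{thm:main} applies unchanged.

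The theorem also applies to the thin rectangle model of \cite{ZD}. There the UAVs hover over the midline of a strip of width $W$, and each is credited with the full-width rectangle inscribed in its disk. It suffices to discard the UAVs with $r_i\le W/2$ and to replace the other radii by $\sqrt{r_i^2-W^2/4}$.

Finally, take unit speeds and read $h_i$ as the distance of a sensor from the line. This is the problem studied in \cite{GS}.

\begin{corollary}
Suppose that $n$ sensors of arbitrary radii start in the plane and are to cover a segment by moving onto the line that contains it. For $0<\epsilon\le1/2$, the least possible maximum movement can be approximated within $1+\epsilon$ in time $2^{O(\epsilon^{-1}\log\epsilon^{-1})}n\log^2n$.
\end{corollary}

\section{Conclusion}

For a fleet of bounded speed ratio, the min-max deployment delay on a line can be approximated to any fixed accuracy in near-linear time, with no constraint on the order of the UAVs. The result is theoretical, and we have not optimized its constants. When the order has to be kept for operational reasons, the scheme of \cite{ZD} remains the appropriate one, and it needs no bound on $\tau$.

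Under ETH, the best exponent for equal speeds and Manhattan distance is $1/\epsilon$ up to logarithmic factors. For Euclidean distance we have only placed it between $1/\sqrt\epsilon$ and $1/\epsilon$, again up to logarithmic factors. Closing this gap, and finding the best dependence on $\tau$ for fixed $\epsilon$, remain open.

\appendices

\section{Proof of Theorem~\ref{thm:hard}}\label{ap:hard}

Both parts go through the following \emph{bin problem}. There are bins $1,\dots,m$ with positive integer demands $B_j$. There are also \emph{tokens}, each with a positive integer size $s_i$ and a \emph{range} of consecutive bins. The question is whether every token can be assigned to a bin in its range so that each bin receives total size at least its demand. Let $M$ be the largest size or demand.

\subsection{From bins to intervals}

Starting at $0$, lay out for $j=1,\dots,m$ an interval of length $3B_j$, representing bin $j$, followed by a slot of length $3M+2$. The total length is $\beta\le8mM$. For each slot create a \emph{separator}, which is an item of length $3M+2$ whose window is the slot. For each token create an item of length $3s_i$. Its window starts at the left end of the first bin in its range and ends $3M$ beyond the right end of the last. All windows lie in $[0,\beta]$. The construction has two properties.

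\emph{(P1) A yes-instance has a cover.} Put the separators in their slots. In each bin, lay the assigned tokens end to end from the left until the bin is covered. The overhang is at most $3M$.

\emph{(P2) Suppose that $[0,\beta]$ is covered, that every separator used is displaced by at most $1$, and that no token meets a bin outside its range. Then the instance is a yes-instance.} The separators miss an open interval of length $3B_j-2$ in bin $j$. So the tokens that meet bin $j$ satisfy $3\sum s_i\ge3B_j-2$, and hence $\sum s_i\ge B_j$. No token is long enough to meet two bins. Tokens that meet no bin can be assigned anywhere in their ranges.

The hypothesis of (P2) holds for any cover in which all windows have been widened by $1$ on each side.

\subsection{Proof of part (a)}

The strongly NP-hard problem 3-Partition \cite{GJ} is a special case of the bin problem in which every range consists of all bins. Put $R=\beta^{\lceil1/\eta\rceil}$ and let all altitudes be zero. Each item becomes a UAV whose radius is half the item's length. Separators start at the centres of their slots and have speed $1$. Tokens start at $0$ and have speed $\tau=R\beta$.

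A yes-instance has $T^*\le1/R$ by (P1), and a no-instance has $T^*>1$ by (P2). Since $\tau^\eta\ge\beta$, we have $\tau^{1-\eta}\le R$. A $\tau^{1-\eta}$-approximation would therefore distinguish the two cases.

\subsection{Proof of part (b)}

By the sparsification lemma \cite{IPZ}, ETH implies that satisfiability of formulas with at most three literals per clause and $w$ literal occurrences cannot be decided in time $2^{o(w)}$. We may assume that each literal occurs at most twice. To arrange this, use the standard device of giving each occurrence of a repeated variable its own copy and joining the copies by a cycle of implications. This increases $w$ by a constant factor. We now build an equivalent bin instance with $m=O(w\log w)$ and $M=O(1)$.

\emph{Step 1: an orientation problem.} Let $k=\lceil\log_2w\rceil$. Create a vertex for each literal and for each clause. Join complementary literals by a \emph{variable edge} of weight $2$. For each occurrence, join its literal to its clause by a path with $2k+1$ inner vertices and edges of weight $1$. The requirement $t_v$ of a literal vertex $v$ is its number of occurrences, and all other vertices have $t_v=1$. Every degree is between $1$ and $3$.

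We claim that the formula is satisfiable exactly when the edges can be oriented so that every vertex $v$ receives weight at least $t_v$. Given a satisfying assignment, direct each variable edge to the true literal. Direct the paths of true literals towards the clauses, and the paths of false literals towards the literals. This meets all requirements.

Conversely, given such an orientation, declare the head of each variable edge true. A false literal needs all its incident path edges to point towards it. The inner vertices then force these entire paths to point away from their clauses. So every clause contains a true literal.

\emph{Step 2: a linear layout.} Arrange the vertices on a line in consecutive blocks $V_0,\dots,V_{2k+2}$. Block $V_0$ contains the literals, with complementary ones adjacent, and $V_{2k+2}$ contains the clauses. For $1\le l\le2k+1$, block $V_l$ contains the $l$th inner vertex of every path, so it is specified by an ordering of the paths.

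Label the paths $0,\dots,w-1$ in reverse order of their clauses. Let $V_1$ list them in reverse order of their literals. In both cases ties are broken arbitrarily. For $l=1,\dots,k$, obtain $V_{2l+1}$ from $V_{2l-1}$ by a stable sort on the $l$th least significant bit of the label, and let $V_{2l}$ be the reverse of $V_{2l+1}$. This is radix sort, so $V_{2k+1}$ is in label order.

The \emph{span} of an edge is the interval between its endpoints. The edges between any two consecutive blocks split into at most three matchings, each with pairwise nested spans:
\begin{itemize}
\item Between $V_{2l}$ and $V_{2l+1}$, one matching suffices.
\item Between $V_{2l-1}$ and $V_{2l}$, use one matching for each value of the $l$th bit.
\item Between the first two blocks, edges at different literals are nested, so two matchings suffice. Likewise, three suffice between the last two blocks.
\end{itemize}
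Use three colours for the edges between $V_l$ and $V_{l+1}$ when $l$ is even, three others when $l$ is odd, and a seventh for the variable edges. We obtain a colouring $\chi(e)\in\{0,\dots,6\}$ in which two edges of the same colour share no vertex and have disjoint or nested spans.

\emph{Step 3: the bin instance.} The bins are the vertices, in this order. Give an edge $e$ of weight $\omega_e$ the \emph{code} $H_e=4^7+4^{\chi(e)}$. Create for $e$ two tokens of sizes $7H_e$ and $7H_e+\omega_e$, both with the span of $e$ as their range. Put $Q_v=\sum_{e\ni v}H_e$ and $B_v=7Q_v+t_v$. A valid orientation gives a valid assignment: send the larger token of each edge to its head and the smaller one to its tail.

Conversely, take a valid assignment. Since $Q_v<4\cdot4^7$, any set of tokens whose codes sum to at most $Q_v$ has at most three members. If the codes of the tokens at $v$ summed to less than $Q_v$, their total size would be at most $7(Q_v-1)+6<B_v$. So each code sum is at least $Q_v$. The codes of all tokens sum to $\sum_vQ_v$, so equality holds at every vertex. Comparing digits in base $4$ shows that $v$ receives exactly one token of each colour incident with it, and no other token.

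We show by induction on the length of the span that the two tokens of an edge $e$ go to its endpoints, one to each. Consider a vertex strictly inside the span of $e$ that receives a token of colour $\chi(e)$. It is an endpoint of a shorter edge of that colour, and by induction its only token of that colour comes from the shorter edge. The tokens of $e$ must therefore go to the endpoints of $e$, and each endpoint takes only one.

Direct each edge towards its larger token. The total size at $v$ is then $7Q_v$ plus the incoming weight, so the orientation is valid.

\emph{Step 4: UAVs of equal speed.} Convert the bin instance to items as above, so that $\beta=O(w\log w)$. An item of length $p$ with window $[a,b]$ becomes a UAV with speed $1$, radius $p/2$ and initial location $(a+b)/2$. Put $d=(b-a-p)/2$, which is at most $\beta/2$.

For Manhattan distance, give the UAV altitude $\beta-d$ and let $K=\beta$. It can move horizontally by $d$ within time $\beta$, and by $d+1$ within time $(1+1/K)\beta$.

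For Euclidean distance, let $K=4\beta^2$, and let the altitude $h$ be the largest multiple of $1/(8\beta)$ not exceeding $\sqrt{\beta^2-d^2}$. Then $\beta^2-d^2-\frac14\le h^2\le\beta^2-d^2$. The UAV can move horizontally by $d$ within time $\beta$. Since $(1+1/K)^2\beta^2\le\beta^2+\frac34$, it can move by at most $\sqrt{d^2+1}\le d+1$ within time $(1+1/K)\beta$.

In both cases, (P1) gives $T^*\le\beta$ for a satisfiable formula, and (P2) gives $T^*>(1+1/K)\beta$ for an unsatisfiable one. The instance is built in time polynomial in $w$. We have $K/\log K=O(w)$ in the Manhattan case and $\sqrt K/\log K=O(w)$ in the Euclidean case. Either algorithm in part (b) would thus decide satisfiability in time $2^{o(w)}$, contrary to ETH. \qed

\section{Proof of Lemma~\ref{lem:scale}}\label{ap:scale}

Trim the cover given by an optimal deployment. Renumber the UAVs that retain a piece as $1,\dots,m$, in the order of their pieces. Their positions satisfy
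\[
y_1-r_1\le0,\qquad y_{k+1}-r_{k+1}\le y_k+r_k\quad(1\le k<m),\qquad y_m+r_m\ge\beta.
\]
Conversely, any positions that satisfy these inequalities cover the target: a point $z\in[0,\beta]$ is covered by the first UAV $k$ with $y_k+r_k\ge z$.

Put $u_k=y_k-x_k$ and $u_0=u_{m+1}=0$. The inequalities become
\begin{equation}\label{eq:diff}
u_{k+1}-u_k\le\gamma_k\qquad(0\le k\le m),
\end{equation}
where $\gamma_0=-(x_1-r_1)$, $\gamma_m=(x_m+r_m)-\beta$, and $\gamma_k=(x_k+r_k)-(x_{k+1}-r_{k+1})$ for the other $k$. Summing gives $\sum_k\gamma_k\ge0$. By (\ref{eq:norm}) we have $|u_k|\le v_{\max}T^*$, and so $\gamma_k\ge-2v_{\max}T^*$.

Let $g$ be the largest element of $G\cup\{0\}$ that is at most $2v_{\max}T^*$. If $\gamma_k<0$, then $|\gamma_k|$ is a sum of at most $2n+1$ differences between consecutive points of the sorted list that defines $G$. Each of these differences is at most $2v_{\max}T^*$, and hence at most $g$. Thus $|\gamma_k|\le(2n+1)g$. Similarly, $h_k\le v_{\max}T^*$ implies $h_k\le g$ for $k=1,\dots,m$.

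Set $e_k=\gamma_k$ when $\gamma_k<0$. For the other $k$, choose $e_k\in[0,\gamma_k]$ so that $\sum_ke_k=0$. This is possible because $\sum_k\gamma_k\ge0$. The displacements $u'_k=e_0+\dots+e_{k-1}$ satisfy (\ref{eq:diff}) with $u'_0=u'_{m+1}=0$, so they define a deployment. Each $|u'_k|$ is at most $\sum_{\gamma_l<0}|\gamma_l|\le(n+1)(2n+1)g$. By (\ref{eq:norm}) and $n\ge2$,
\[
T^*\le\frac{(n+1)(2n+1)g+g}{v_{\min}}\le\frac{4n^2g}{v_{\min}}.
\]
Since $T^*>0$, it follows that $g>0$, and so $g\in G$. The lower bound on $T^*$ holds by the choice of $g$. \qed

\end{document}
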